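# Parametric Markov Chains: Nesting Depth and Tight Bounds for PCTL Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric Markov chain (pMC) describes a family of Markov chains on a common graph, with transition probabilities that are polynomials in $k$ real parameters. Hutschenreiter, Baier and Klein compute the satisfaction function of a PCTL formula, extended by expectation and comparison operators, within a time bound whose exponent is proportional to $k$ times the number of probability, expectation and comparison operators. We replace this number by the nesting depth $h$ of the quantitative operators, and we determine the leading constant of the exponent. For fixed $k$ and $h$, with degrees written in unary, our running time is $N^{3kh+O(k)}$ in the input size $N$, and $N^{2kh+O(k)}$ if the formula is fixed. Both exponents are optimal up to the additive term $O(k)$, already for acyclic linear pMCs. This holds unconditionally for algorithms that list the satisfaction sets, and under the strong exponential time hypothesis for deciding whether a satisfying valuation exists. For unbounded $k$, we prove that the decision problem is $\exists\mathbb R$-complete in two restricted cases: one strict reachability threshold on simple acyclic pMCs, and one fixed PCTL formula on interval Markov chains under the uncertain Markov chain semantics.

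## 1 Introduction

The probabilities in a stochastic model are often unknown, or still to be chosen, when the model is analysed. Parametric Markov chains [3, 4] therefore label transitions with polynomials in parameters $x_1,\dots,x_k$. A formula of probabilistic computation tree logic (PCTL) then has one satisfaction set for each parameter valuation. The model checking task is to describe this dependence, called the *satisfaction function*, or to decide whether some valuation makes the formula true.

Hutschenreiter, Baier and Klein [1] studied these tasks for PCTL+EC, the extension of PCTL by expectation and comparison operators (see also the journal version [2]). For a pMC $\mathfrak M$ with polynomials of degree at most $d$, their Theorem 4 computes the satisfaction function of $\Phi$ in time
$$O\big(|\Phi|\cdot \mathrm{poly}(\mathrm{size}(\mathfrak M),d)^{\,k\cdot|\Phi|_{\mathbb P,\mathbb E,\mathbb C}}\big),$$
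where $|\Phi|_{\mathbb P,\mathbb E,\mathbb C}$ counts all probability, expectation and comparison operators. They place the decision problem in PSPACE. For one parameter, they show that it is in P without nesting and NP-complete with arbitrary nesting. These results do not settle the case of bounded nesting, and they do not say how large the exponent has to be.

**Contribution.** Call an operator *quantitative* unless it is a probability operator with threshold 0 or 1. Let $h$ be the nesting depth of the quantitative operators, and let $q$ be the largest number of them on one level. For a polynomial pMC with $n$ states, we compute the satisfaction function in time
$$(40\,q\,d\,n^2)^{kh}\cdot N^{O(k)},$$
where $N$ is the input size with degrees in unary (Theorem 5). The number of operators thus leaves the exponent, and the cost of the algebraic subroutines is no longer raised to a power that depends on the formula. In particular, model checking takes polynomial time for all fixed $k$ and $h$.

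The first factor is necessary. For fixed $k$ and $h$, acyclic linear pMCs can have $(qn^2)^{kh}$ different satisfaction sets, up to polylogarithmic factors (Theorem 6). Under the strong exponential time hypothesis (SETH), the resulting exponents $3kh$ and $2kh$ cannot be lowered for the decision problem either (Theorem 7). The main step, in Section 3, shows how one level of nesting can read about $\log(qn^2)$ new bits from each parameter. It reads two digits at once, using a Newton quotient to obtain the second without knowing the first.

Theorem 8 treats an unbounded number of parameters. It proves $\exists\mathbb R$-completeness for the formula $\mathbb P_{>1/2}(\Diamond\mathit{goal})$ on simple acyclic pMCs, and for a fixed formula on acyclic interval Markov chains.

**Related work.** Chonev [5] and Winkler, Junges, Pérez and Katoen [6, 7] connected parametric reachability with the existential theory of the reals. For simple pMCs, [6, 7] prove $\exists\mathbb R$-completeness with non-strict thresholds. With strict thresholds they prove NP-hardness and leave $\exists\mathbb R$-hardness open [6, Remark 30 of the arXiv version]. For PCTL on interval Markov chains, the earlier bounds known to us are membership in PSPACE, NP- and coNP-hardness [8, 9], and square-root-sum hardness [10]. Two recent preprints [11, 12] place $\exists\mathbb R$ in the counting hierarchy. Our proofs do not use them.

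Several of our tools have precedents. Counting sign vectors layer by layer, and matching the count by bit extraction, is how Bartlett, Maiorov and Meir [13] bound the VC dimension of piecewise polynomial networks. Nested operators already encode Boolean choices in a single parameter in the NP-hardness result of [1]. Our simulation of signed arithmetic by probabilities is in the spirit of Turakainen [14] and of Chonev's translation of polynomials into pMCs [5]. Repeated squaring is used by Schaefer and Štefankovič [15] to pass to systems of strict inequalities.

## 2 Preliminaries

We use the setting of [1] and standard facts on finite Markov chains [16]. Logarithms are binary.

**Parametric Markov chain.** An *(augmented polynomial) pMC* is a tuple $\mathfrak M=(S,s_{\mathit{init}},E,\mathbf P,\mathfrak C)$. Here $(S,E)$ is a finite directed graph, $\mathbf P$ assigns a polynomial in $\mathbb Q[x_1,\dots,x_k]$ to each edge and $0$ to all other pairs, and $\mathfrak C$ is a finite set of polynomial constraints. States carry atomic propositions and a constant or polynomial weight $\mathit{wgt}(s)$. A *trap* is a state without successors. We assume $k\ge1$ and that every parameter occurs.

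A valuation $\xi\in\mathbb R^k$ is *admissible* if it satisfies $\mathfrak C$, gives every edge a positive value, and makes the outgoing values of each non-trap state sum to 1. We write $\chi$ for the conjunction of these conditions, $X$ for the set they define, and $\mathfrak M(\xi)$ for the Markov chain given by $\xi\in X$.

A pMC is *simple* [6] if $\mathfrak C$ is empty, weights are constant, each edge carries a positive constant, $x_i$ or $1-x_i$, and the outgoing probabilities of non-trap states sum to 1 identically. Then $X=(0,1)^k$.

**Interval Markov chain.** An *interval Markov chain* (IMC) has a separate parameter for each edge, constrained to an interval. Values are chosen once and for all, which is the uncertain Markov chain semantics of [8].

**The logic PCTL+EC.** Formulas are given by
$$\Phi::=\mathtt{true}\mid a\mid\Phi\wedge\Phi\mid\neg\Phi\mid\mathbb P_{\bowtie c}(\varphi)\mid\mathbb E_{\bowtie r}(\tau)\mid\mathbb C_{\Pr}(\varphi,\bowtie,\varphi)\mid\mathbb C_{\mathrm E}(\tau,\bowtie,\tau),$$
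$$\varphi::=\bigcirc\Phi\mid\Phi\,\mathsf U\,\Phi,\qquad\tau::=\mathrm{acc}(\Phi)\mid\mathrm{mp}(\Phi),$$
with rational $c\in[0,1]$ and $r$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The operators $\mathbb P$ and $\mathbb E$ compare a probability or an expectation with a constant. The operators $\mathbb C$ compare two such quantities. PCTL uses only $\mathbb P$.

The variable $\mathrm{acc}(T)$ is the weight accumulated before $T$ is reached. Its expectation is $\infty$ unless $T$ is reached almost surely. The variable $\mathrm{mp}(T)$ is the mean payoff for the weight function $\mathit{wgt}_T$ that equals $\mathit{wgt}$ on $T$ and $0$ elsewhere, with traps read as self-loops. The point of these conventions is only that the graph decides when they apply.

We write $\mathrm{Sat}_\xi(\Phi)$ for the set of states satisfying $\Phi$ in $\mathfrak M(\xi)$, and $\mathsf{EX}\,\Phi$ for $\mathbb P_{>0}(\bigcirc\Phi)$.

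**Depth, width and size.** Formulas are represented as directed acyclic graphs (DAGs). The operators $\mathbb P_{\bowtie0}$ and $\mathbb P_{\bowtie1}$ are *qualitative*. Their satisfaction sets are obtained from those of their arguments by a polynomial-time graph analysis that does not depend on $\xi\in X$. All other $\mathbb P$, $\mathbb E$ and $\mathbb C$ operators are *quantitative*, as are the subformulas they head.

The *depth* of a subformula is the largest number of quantitative operators on a DAG path starting at it. The *width* of $\Phi$ is the least $q\ge1$ such that each depth has at most $q$ quantitative subformulas.

Encodings use binary coefficients and unary exponents. The encoding length of $(\mathfrak M,\Phi)$ is $N$, and $n=|S|$. Let $d_s\ge1$ be the least bound on the degrees of $\mathit{wgt}(s)$ and of all $\mathbf P(s,t)$. Put $d=\max_s d_s$ and $D=\sum_s d_s$. Then $D\le nd$ and $D\le N$.

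**Real algebra.** We use two known results about $r\geq1$ polynomials of degree at most $\Delta\ge2$ in $k$ variables.

* **(R1)** They realize at most $\sum_{j\le k}\binom rj4^j\Delta(2\Delta-1)^{k-1}\le(10r\Delta)^k$ sign vectors in $\{-,0,+\}^r$ [17].
* **(R2)** For rational coefficients, satisfiability over $\mathbb R$ of a Boolean combination of sign conditions on them is decidable in time $(r\Delta)^{O(k)}$ times a polynomial in its encoding length [18].

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals.

## 3 Threshold programs and digit extraction

Our lower bounds are written in a small programming language, which we first translate into pMCs and PCTL.

**Threshold programs.** A *threshold program* has parameters $x_1,\dots,x_k$ and *mode bits* $e_0,\dots,e_{\rho-1}$, where $\rho\ge0$. It is a finite sequence of *arithmetic* and *Boolean* nodes. Each node is defined from earlier ones by one of the following rules, in which $w$ and the $w_j$ are arithmetic nodes.

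* (A1) $v=1$.
* (A2) $v=\sum_j\alpha_jw_j$, with rational $\alpha_j$ and $\sum_j|\alpha_j|\le1$.
* (A3) $v=x_iw$.
* (A4) $v=\beta w/2$, where $\beta$ is a Boolean node or a mode bit.
* (B1) A *test* $\beta=[w>0]$.
* (B2) A *gate* $\beta=\mathrm{NOR}(\beta_1,\dots,\beta_r)$, with $r\ge1$ Boolean nodes as inputs.

For $\xi\in(0,1)^k$ and a *mode* $e\in\{0,1\}^\rho$, an arithmetic node has a real value $v(\xi,e)$. A Boolean node has a value $\beta(\xi)\in\{0,1\}$ that does not depend on the mode: the test $[w>0]$ has value 1 iff $w(\xi,e)>0$ for *some* mode $e$.

The *depth* of a node is the largest number of tests on a dependency path starting at it. We require that no dependency path contains more than four consecutive gates.

**Lemma 1.** *For all $h\ge1$ and $\rho\ge0$ there is a PCTL formula $\Phi_h$ of depth $h$ and width $2^\rho$, with $O(h2^\rho(\rho+1))$ DAG nodes, such that the following holds. Each threshold program with $\rho$ mode bits translates, node by node, into a simple acyclic pMC with $O(1)$ states per node and $\rho+3$ further states. In this pMC:*

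1. *Every Boolean node $\beta$ is a state. If its depth is at most $h$, then $\beta\in\mathrm{Sat}_\xi(\Phi_h)$ iff $\beta(\xi)=1$.*
2. *Every node $v$ built from (A1)–(A3) alone has a state $v^+$ with $\Pr_{v^+}(\Diamond\mathit{goal})=(1+v(\xi))/2$.*

*Proof.* The pMC has traps $\mathit{goal}$, $\mathit{fail}$ and $\mathit{mode}_\nu$ for $\nu<\rho$, each labelled by its name. We regard $\mathit{mode}_\nu$ as the state of $e_\nu$. A state $o$ moves to $\mathit{goal}$ and to $\mathit{fail}$ with probability $1/2$ each. Each arithmetic node $v$ has two states $v^\sigma$, $\sigma\in\{+,-\}$. These states and $o$ are labelled $\mathit{free}$. The transitions are as follows. Parallel edges are merged and zero edges omitted.

* (A1) $v^+$ moves to $\mathit{goal}$, and $v^-$ moves to $\mathit{fail}$.
* (A2) $v^\sigma$ moves to $w_j^{\sigma\cdot\mathrm{sgn}\,\alpha_j}$ with probability $|\alpha_j|$, and to $o$ with the remaining probability.
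* (A3) $v^\sigma$ moves to $w^\sigma$ with probability $x_i$, and to $o$ with probability $1-x_i$.
* (A4) $v^\sigma$ moves with probability $1/2$ to each of two new states $v_0^\sigma$ and $v_1^\sigma$. Both are labelled $\mathit{sw}$, and $v_1^\sigma$ is also labelled $\mathit{hi}$. Both move to the state of $\beta$, to $\mathit{goal}$ and to $w^\sigma$ with probabilities $1/4$, $1/4$ and $1/2$.
* (B1) $\beta$ is labelled $\mathit{test}$ and moves to $w^+$.
* (B2) $\beta$ is labelled $\mathit{gate}$ and moves uniformly to its inputs.

This pMC is simple and acyclic. Put $\Phi_0=\mathtt{false}$. For $i\ge1$ and each mode $e$, define
$$\begin{aligned}
\mathit{On}_{i,e}&=\mathsf{EX}\Big(\Phi_{i-1}\vee\bigvee_{\nu:\,e_\nu=1}\mathit{mode}_\nu\Big),\\
\Theta_{i,e}&=\mathbb P_{>1/2}\Big(\big(\mathit{free}\vee(\mathit{sw}\wedge\mathit{On}_{i,e})\big)\ \mathsf U\ \big(\mathit{goal}\vee(\mathit{hi}\wedge\neg\mathit{On}_{i,e})\big)\Big),\\
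\Phi_{i,0}&=\mathit{test}\wedge\mathsf{EX}\bigvee_e\Theta_{i,e},\\
\Phi_{i,r+1}&=\Phi_{i,0}\vee(\mathit{gate}\wedge\neg\mathsf{EX}\,\Phi_{i,r})\qquad(0\le r\le3),
\end{aligned}$$
and let $\Phi_i=\Phi_{i,4}$. Depth, width and length are as stated. Each $\Phi_i$ can hold only in states of Boolean nodes.

Fix $\xi$. We show by induction on $i$ that $\Phi_i$ gives the correct value at all Boolean nodes of depth at most $i$. For $i=0$ there are no such nodes.

Let $i\ge1$, fix a mode $e$, and let $p(s)$ be the probability of the until formula of $\Theta_{i,e}$ from state $s$. Then $p(\mathit{goal})=1$ and $p(o)=1/2$, while $p$ vanishes at the other traps and at Boolean nodes. We claim that every arithmetic node $v$ of depth less than $i$ satisfies
$$p(v^\sigma)=\tfrac12\big(1+\sigma\,v(\xi,e)\big).\tag{1}$$

We proceed along the program. For (A1)–(A3), equation (1) follows by substituting into the transition probabilities. The same calculation proves statement 2.

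For (A4), the induction hypothesis on $\Phi_{i-1}$ and the definition of $\mathit{On}_{i,e}$ show that $v^\sigma_0$ and $v^\sigma_1$ satisfy $\mathit{On}_{i,e}$ iff $\beta$ has value 1. In that case both satisfy the left side of the until formula but not the right side, so
$$p(v^\sigma)=\tfrac14+\tfrac12p(w^\sigma)=\tfrac12\big(1+\sigma\, w(\xi,e)/2\big).$$
Otherwise $p(v_0^\sigma)=0$ and $p(v_1^\sigma)=1$, so $p(v^\sigma)=1/2$. This proves (1).

By (1), for $w$ of depth less than $i$, the state $w^+$ satisfies $\Theta_{i,e}$ iff $w(\xi,e)>0$. Hence all $\Phi_{i,r}$ are correct at tests of depth at most $i$. By induction on $r$, the formula $\Phi_{i,r}$ is also correct at each gate of depth at most $i$ whose dependency paths all meet a test after at most $r$ gates. For $r=4$ this covers all gates of depth at most $i$. ∎

**Reading two digits per level.** In view of (R1), one level can split the parameter range into about $qn^2$ parts only by using about $qn$ polynomials of degree about $n$. These polynomials must share their states, and their roots must lie in the tiny interval selected by the earlier levels. The next lemma achieves both.

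**Lemma 2.** *Fix $k,h\ge1$. Let $m=2^\mu\ge2$, $q=2^\rho\ge1$, $\lambda=\mu+\rho$ and $L=kh(2\mu+\rho)$. In time $m\cdot\mathrm{poly}(\lambda)$ one can construct a threshold program with $k$ parameters, $\rho$ mode bits, $O(m\lambda)$ nodes, encoding length $O(m\lambda^2)$ and all depths at most $h$, with the following property. It contains gates $\bar\beta_1,\dots,\bar\beta_L$ whose inputs are tests, and gates $\beta_j=\mathrm{NOR}(\bar\beta_j)$, such that*
$$\xi\mapsto(\beta_1(\xi),\dots,\beta_L(\xi))$$
*maps $(0,1)^k$ onto $\{0,1\}^L$.*

*Proof.* It suffices to treat one parameter $x$ and take $k$ copies of the program, sharing the mode bits.

Let $B=64q^2m^3$. Consider digits $c_1,\dots,c_{2h}$, where $c_r\in\{1,\dots,m\}$ for odd $r$ and $c_r\in\{1,\dots,qm\}$ for even $r$. We construct a program that, at every point
$$x=\sum_{r=1}^{2h}c_rB^{-r}\in(0,1),$$
computes all bits of all numbers $c_r-1$. These $h(2\mu+\rho)$ bits can be prescribed freely, which gives surjectivity.

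Round $i\in\{1,\dots,h\}$ reads $a=c_{2i-1}$ and $b=c_{2i}$, using the bits of the earlier rounds. Put
$$y=B^{2i-1}x-\sum_{r\le2i-2}B^{2i-1-r}c_r.$$
Then $y=a+\delta$, where
$$0\le B\delta-b\le\frac{qm}{B-1}<\frac14.\tag{2}$$
In particular, $0<\delta\le2qm/B<1/2$.

*Both digits are rounded quotients.* The digit $a$ is the integer nearest to $y$. For $b$, let $G(Y)=\prod_{j=1}^m(Y-j)$. Since $y$ is not an integer, $G(y)\neq0$, and
$$\frac{G'(y)}{G(y)}=\frac1\delta+R,\qquad R=\sum_{j\ne a}\frac1{y-j},\qquad|R|\le2m.$$
We have $|\delta R|\le4qm^2/B=1/(16qm)$. Thus $G'(y)\ne0$, and
$$\left|\frac{B\,G(y)}{G'(y)}-B\delta\right|=B\delta\,\frac{|\delta R|}{|1+\delta R|}\le2qm\cdot\frac{2}{16qm}=\frac14.$$
Together with (2), this shows that $BG(y)/G'(y)$ differs from $b$ by less than $1/2$. The quotient is computed from $y$ alone, so the bits of $a$ are not needed.

Let $(c,f,g)$ denote either $(a,y,1)$ or $(b,BG(y),G'(y))$. In both cases, for every integer $t$,
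$$g^2-4(f-tg)^2>0\iff t=c.\tag{3}$$

*Arithmetic nodes.* A *form* is an integer affine combination of $x$, the bits of earlier rounds and the mode bits, with coefficients of $O(\lambda)$ bits. It has $O(\lambda)$ terms. Since $h$ is fixed, $y$ is a form.

A *step* multiplies a vector of at most three arithmetic nodes by a matrix of forms with at most three rows. To implement it, multiply each node by $x$ and by each bit, using (A3) and (A4). Then combine the results by (A2), doubling the coefficients of the (A4) nodes and dividing all coefficients by one sufficiently large integer of $O(\lambda)$ bits. A step thus uses $O(\lambda)$ nodes and $O(\lambda^2)$ bits. It produces the desired vector up to a positive factor that depends only on the matrix.

For any arithmetic node $u$, we obtain $(fu,gu)$ in $O(m)$ steps, up to a factor $\kappa>0$ independent of $u$. For the digit $a$ one step suffices. For $b$, start with $(u,0)$ and apply
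$$(u_1,u_2)\mapsto\big((y-j)u_1,\ u_1+(y-j)u_2\big)\qquad\text{for }j=1,\dots,m.$$
By the product rule this gives $(G(y)u,G'(y)u)$. A last step multiplies the first entry by $B$.

Apply this construction to $u=1$, and then to each of its two outputs. This yields $\kappa^2(f^2,fg,g^2)$. For a form $t$, one further step gives $(f^2-tfg,\ fg-tg^2,\ g^2)$, and a second gives
$$g^2-4(f^2-tfg)+4t(fg-tg^2)=g^2-4(f-tg)^2,$$
each up to a positive factor. For $j=0,\dots,m-1$, let $w_j$ be the node obtained in this way with
$$t=1+j\quad\text{for the digit }a,\qquad t=1+j+m\sum_{\nu<\rho}2^\nu e_\nu\quad\text{for the digit }b.$$
The nodes $w_j$ of one digit share the triple $(f^2,fg,g^2)$. The whole round therefore takes $O(m)$ steps.

*Boolean nodes.* Let $\nu<\mu$. By (3), bit $\nu$ of $c-1$ equals 1 iff $[w_j>0]$ holds for some $j$ whose bit $\nu$ is 1. For $\nu<\rho$, bit $\mu+\nu$ of $b-1$ equals 1 iff $[e_\nu w_j/2>0]$ holds for some $j$. In each case, a gate over these tests computes the complement of the bit, and a second gate computes the bit.

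The tests of round $i$ depend only on Boolean nodes of earlier rounds, so they have depth at most $i$. Each round uses $O(m\lambda)$ nodes and $O(m\lambda^2)$ bits, and can be written down in time $m\cdot\mathrm{poly}(\lambda)$. ∎

## 4 Complexity of PCTL+EC model checking

Following [1], we consider three problems for a pMC $\mathfrak M$ and a formula $\Phi$.

* **(All)** Describe the set of those $\xi\in X$ with $s_{\mathit{init}}\in\mathrm{Sat}_\xi(\Phi)$.
* **(MC-E)** Decide whether this set is non-empty.
* **(MC-U)** Decide whether it equals $X$.

As in [1], a *representation of the satisfaction function* is a finite set of pairs $(\gamma,T)$. Each $\gamma$ is a Boolean combination of polynomial constraints, the $\gamma$ together define $X$, and $\xi\models\gamma$ implies $\mathrm{Sat}_\xi(\Phi)=T$. The disjunction of all $\gamma$ with $s_{\mathit{init}}\in T$ answers (All). If every $\gamma$ is satisfiable, the answers to (MC-E) and (MC-U) can be read off the sets $T$.

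**Counting satisfaction sets.** We first record the cost of a single operator. The method is that of [1], with an explicit degree bound.

**Lemma 3.** *Let $\Psi$ be a quantitative subformula and $s$ a state, and fix satisfaction sets for the arguments of $\Psi$. In time $N^{O(k)}$ one can compute a polynomial constraint of degree at most $4D$ that is equivalent to $s\in\mathrm{Sat}_\xi(\Psi)$ for all $\xi\in X$ producing these argument sets.*

*Proof.* We show that each probability or expectation compared by $\Psi$ is either $\infty$ throughout $X$, or a quotient $f/g$ of polynomials of degree at most $D$, where $g$ has no zero in $X$.

For $\bigcirc T$ the value is $\sum_{t\in T}\mathbf P(s,t)$.

For $T_1\,\mathsf U\,T_2$, use the standard linear system on the states of $T_1\setminus T_2$ that can reach $T_2$ through $T_1$. For $\mathrm{acc}(T)$, use the standard system on the states outside $T$ that reach $T$ almost surely. Both systems are non-singular for every $\xi\in X$. At the remaining states the value is $0$, $1$ or $\infty$, as determined by the graph.

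For $\mathrm{mp}(T)$, pick a state $r_{\mathcal B}$ in each bottom strongly connected component $\mathcal B$. Use the equations
$$z_{\mathcal B}+b_t=\mathit{wgt}_T(t)+\sum_u\mathbf P(t,u)\,b_u\quad(t\in\mathcal B),\qquad z_t=\sum_u\mathbf P(t,u)\,z_u\quad(t\text{ transient}),$$
where $b_{r_{\mathcal B}}=0$, and $z_u$ stands for $z_{\mathcal B}$ if $u\in\mathcal B$. This system is square. Averaging the equations of $\mathcal B$ with its stationary distribution forces $z_{\mathcal B}$ to be the mean payoff of $\mathcal B$. The $b_t$ are then determined, because $r_{\mathcal B}$ is reached almost surely within $\mathcal B$. The transient $z_t$ are determined because some bottom component is reached almost surely. So the system is non-singular on $X$, and $z_s$ is the expected mean payoff.

Each system has at most one row per state $t$. The entries of that row, including the right-hand side, have degree at most $d_t$. Cramer's rule therefore gives $f$ and $g$ as claimed. After clearing denominators, fraction-free Gaussian elimination [19] computes these determinants in time $N^{O(k)}$. Indeed, its intermediate entries are minors, which have at most $(D+1)^k$ monomials and coefficients of polynomial bit length.

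Finally, $f_1/g_1\bowtie f_2/g_2$ is equivalent on $X$ to $(f_1g_2-f_2g_1)g_1g_2\bowtie0$. This includes comparisons with constants. A comparison involving $\infty$ has a constant truth value. ∎

The *profile* of $\xi\in X$ is the family of the sets $\mathrm{Sat}_\xi(\Psi)$ for all state subformulas $\Psi$ of $\Phi$.

**Lemma 4.** *A formula of depth $h$ and width $q$ has at most $(40\,q\,n\,D)^{kh}$ profiles.*

*Proof.* Let $K_i$ count the restrictions of profiles to subformulas of depth at most $i$. Subformulas of depth 0 do not depend on $\xi$, so $K_0\le1$.

Fix a restriction to depth at most $i-1$. It fixes the argument sets of all quantitative subformulas of depth $i$. Lemma 3 gives at most $qn$ polynomials of degree at most $4D$ whose signs determine the satisfaction sets of these subformulas. Those sets determine the sets of the Boolean and qualitative subformulas of depth $i$. By (R1), $K_i\le K_{i-1}\cdot(40qnD)^k$. ∎

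**Computing the satisfaction function.** List the pairs $(\Psi,s)$, with $\Psi$ quantitative and $s\in S$, by increasing depth of $\Psi$. There are at most $N^2$ pairs. We perform a depth-first search of a binary tree. A node at level $j$ stores truth values for the first $j$ pairs. It also stores a satisfiable conjunction $\gamma$ that defines exactly the admissible valuations producing these values.

The root stores $\chi$. If $\chi$ is unsatisfiable, we return the empty representation. At an inner node, let $(\Psi,s)$ be the next pair. The stored values determine the argument sets of $\Psi$ by Boolean operations and graph analysis. Lemma 3 then supplies a constraint $\theta$ that decides $s\in\mathrm{Sat}_\xi(\Psi)$ for all $\xi\models\gamma$. The children are $\gamma\wedge\theta$ and $\gamma\wedge\neg\theta$, and we discard unsatisfiable ones using (R2). This preserves the invariant. At a leaf, we compute the satisfaction set $T$ of $\Phi$ and output $(\gamma,T)$.

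The leaves correspond bijectively to the profiles. Each conjunction has $O(N^2)$ constraints of degree $O(N)$, so a node costs time $N^{O(k)}$. Every inner node retains at least one child. Hence only $O(N^2)$ nodes are visited between consecutive outputs. Together with Lemma 4, this proves the following.

**Theorem 5 (Depth-sensitive upper bound for (All)).** *Let $\mathfrak M$ be an augmented polynomial pMC with $k$ parameters, and let $\Phi$ be a PCTL+EC formula of depth $h$ and width $q$. A representation of the satisfaction function by at most*
$$K=(40\,q\,n\,D)^{kh}\le(40\,q\,d\,n^2)^{kh}$$
*pairs, with satisfiable and mutually exclusive constraints, can be listed with delay $N^{O(k)}$ and in total time $K\cdot N^{O(k)}$. The same total time suffices for (All), (MC-E) and (MC-U).*

Since $q,n,D\le N$, there is an absolute constant $c$ such that, for fixed $k$ and $h$, the time is $O(N^{3kh+ck})$. For a fixed formula and fixed $k$ it is $O(N^{2kh+ck})$. This extends the polynomial-time result for unnested formulas [1, Theorem 7] to every fixed depth, with no restriction on qualitative operators.

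**Optimality of the exponent.** For simple pMCs we have $D=n$, so Theorem 5 gives at most $(40qn^2)^{kh}$ pairs. For fixed $k$ and $h$ this is tight in $q$ and $n$ simultaneously, up to polylogarithmic factors.

**Theorem 6 (Unconditional lower bound for the satisfaction function).** *Fix $k,h\ge1$. For every power of two $q$ there is a PCTL formula of depth $h$ and width $q$ with the following property. For every power of two $m\ge2$, there is a simple acyclic pMC with $k$ parameters and $O(m\log(qm))$ states for which every representation of the satisfaction function has at least $(qm^2)^{kh}$ pairs.*

*In particular, $N^{2kh-o(1)}$ pairs can be necessary for a fixed formula, and $N^{3kh-o(1)}$ pairs if the formula is part of the input.*

*Proof.* Apply Lemma 1 to the program of Lemma 2. As $\xi$ varies, $\mathrm{Sat}_\xi(\Phi_h)\cap\{\beta_1,\dots,\beta_L\}$ takes all $2^L=(qm^2)^{kh}$ possible values. Different satisfaction sets need different pairs. For the last statement take $q=1$ and $q=m$, respectively. In both cases $N=O(m\log^2m)$. ∎

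A more compact output format could avoid this counting argument. The next theorem shows that, under SETH, the same exponents are needed even for a yes/no answer. SETH implies that there is no $\delta>0$ for which satisfiability of CNF formulas $\psi$ with $\ell$ variables can be decided in time $2^{(1-\delta)\ell}\,\mathrm{poly}(|\psi|)$.

**Theorem 7 (Conditional lower bound for (MC-E)).** *Assume SETH, and fix $k,h\ge1$ and $\varepsilon>0$. On simple acyclic pMCs with $k$ parameters, (MC-E) cannot be decided*

1. *in time $O(N^{2kh-\varepsilon})$ for a certain fixed PCTL formula of depth $h$ and width 1, nor*
2. *in time $O(N^{3kh-\varepsilon})$ for PCTL formulas of depth $h$ given in the input.*

*Proof.* We may assume $\varepsilon\le1$. Let $\psi$ be a CNF formula with $\ell$ variables, at least one clause and no empty clause. For statement 1 put $z=2kh$, $\mu=\lceil\ell/z\rceil$ and $\rho=0$. For statement 2 put $z=3kh$ and $\mu=\rho=\lceil\ell/z\rceil$. In both cases Lemma 2 gives $L=z\mu\ge\ell$ bits.

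Represent the $j$-th variable by $\beta_j$ and its negation by $\bar\beta_j$. These two gates are complementary under every valuation. For each clause, add the NOR of its literals. Then add the NOR of all clause gates. This last gate has value $\psi(\beta_1(\xi),\dots,\beta_\ell(\xi))$. Its depth is at most $h$, and no dependency path has more than four consecutive gates.

Apply Lemma 1 with the last gate as initial state. By the surjectivity in Lemma 2, the resulting instance of (MC-E) is positive iff $\psi$ is satisfiable. For $\rho=0$ the formula $\Phi_h$ does not depend on $\psi$.

The instance has size $2^\mu\,\mathrm{poly}(|\psi|)$ and is constructed within the same bound. An $O(N^{z-\varepsilon})$ algorithm would therefore decide $\psi$ in time $2^{(1-\varepsilon/z)\ell}\,\mathrm{poly}(|\psi|)$, contradicting SETH. ∎

Negating the formula gives the same bounds for (MC-U). The constants 2 and 3 refer to our notion of depth, which ignores qualitative operators. If all operators are counted, $\Phi_h$ has nesting depth $7h$. So the exponent still has to grow linearly in the product of $k$ and the nesting depth.

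**An unbounded number of parameters.** When $k$ is part of the input, depth 1 already gives the full complexity of (MC-E), even on restricted models. We use three further published results.

* **(R3)** A problem is in $\exists\mathbb R$ iff it has a polynomial-time verifier on the real RAM with real witnesses [20].
* **(R4)** The following problem, ETR-INV, is $\exists\mathbb R$-complete [21]. Given equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$, decide whether they have a common solution in $[1/2,2]^r$.
* **(R5)** Let $r\ge2$, and let $F\in\mathbb Z[u_1,\dots,u_r]$ have degree at most 4 and coefficients of absolute value at most $H$, where $H\ge6r$. If the minimum of $F$ on $[0,1]^r$ is positive, it is at least $(2^{4+3r/2}H)^{-r8^r}$. This is a special case of the main theorem of [22].

Membership in the next theorem is routine, and hardness of the unrestricted problem is known [5, 6]. The new statements are the two restricted cases.

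**Theorem 8 ($\exists\mathbb R$-completeness for strict thresholds and for IMCs).** *(MC-E) for PCTL+EC is in $\exists\mathbb R$. With an unbounded number of parameters, it is $\exists\mathbb R$-hard*

1. *for the formula $\mathbb P_{>1/2}(\Diamond\mathit{goal})$ on simple acyclic pMCs, and*
2. *for a fixed PCTL formula of depth 1 and width 2 on acyclic IMCs.*

*Proof.* Given $\xi$ as a witness, a real RAM checks $\chi$ and evaluates $\Phi$ bottom-up, solving the linear systems of Lemma 3 over $\mathbb R$. This takes polynomially many operations, so (R3) gives membership. For hardness, take an instance of ETR-INV with $r\ge2$ variables.

*Statement 1.* Substitute $z_i=(1+3u_i)/2$ and multiply each equation by 4. Let $F$ be the sum of the squared differences of the two sides. It is a non-negative integer polynomial of degree at most 4, and the instance is solvable iff $F$ has a zero in $[0,1]^r$. By (R5), we can compute a polynomially bounded $\ell\ge1$ such that the minimum of $F$ on this cube is $0$ or at least $2^{-2^\ell}$.

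With new variables $y_1,\dots,y_\ell$ and the constant $y_0=1$, put
$$Q(u,y)=y_\ell^2-F(u)-16\sum_{i=1}^\ell\big(y_i-y_{i-1}^2/4\big)^2.$$
Let $\eta_i=4^{1-2^i}$, so that $\eta_0=1$ and $\eta_i=\eta_{i-1}^2/4$. If $F(u)=0$ for some $u\in[0,1]^r$, then $Q(u,\eta)=\eta_\ell^2>0$. By continuity, $Q$ is then positive somewhere in $(0,1)^{r+\ell}$.

Conversely, suppose $Q(u,y)>0$ at a point of $(0,1)^{r+\ell}$. Then $F(u)<y_\ell^2$, and $|y_i-y_{i-1}^2/4|<y_\ell/4$ for all $i$. The map $t\mapsto t^2/4$ is $\tfrac12$-Lipschitz on $[0,1]$, so
$$|y_i-\eta_i|\le\tfrac14y_\ell+\tfrac12|y_{i-1}-\eta_{i-1}|.$$
Induction gives $|y_i-\eta_i|\le y_\ell/2$ for all $i$. Taking $i=\ell$ yields $y_\ell\le2\eta_\ell$. Therefore
$$F(u)<4\eta_\ell^2=2^{6-2^{\ell+2}}\le2^{-2^\ell},$$
and the minimum of $F$ is $0$.

Let $W$ be the sum of the absolute values of the coefficients of $Q$. Rules (A1)–(A3) compute $v=Q/W$ with polynomially many nodes. By statement 2 of Lemma 1, $\Pr_{v^+}(\Diamond\mathit{goal})>1/2$ iff $Q>0$. Taking $v^+$ as initial state completes the reduction.

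*Statement 2.* The IMC has a trap $\mathit{goal}$ labelled $a$ and $b$, and an unlabelled trap $\mathit{fail}$. Whenever the probabilities given below leave a remainder, it goes to $\mathit{fail}$.

For each variable there are states $s_i$ and $\bar s_i$. They move to $\mathit{goal}$ with probabilities $p_i\in[1/8,1/2]$ and $\bar p_i\in[1/2,7/8]$. For each equation $z_iz_j=1$ there are new states $t$ and $t'$. The state $t$ moves to $t'$ with its own probability $w\in[1/8,1/2]$. The state $t'$ is labelled only $b$ and moves to $s_j$. Thus $\Pr_t(\Diamond b)=w$ and $\Pr_t(\Diamond a)=wp_j$.

We add *check states* with the following constant distributions. Each has a target label. The last column states when that label is reached with probability exactly $1/2$.

| Added for | Distribution | Target | Condition |
|---|---|---|---|
| variable $z_i$ | $\frac12s_i+\frac12\bar s_i$ | $a$ | $p_i+\bar p_i=1$ |
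| $z_i=1$ | $\frac12s_i+\frac38\mathit{goal}$ | $a$ | $p_i=1/4$ |
| $z_i+z_j=z_l$ | $\frac14s_i+\frac14s_j+\frac14\bar s_l+\frac14\mathit{goal}$ | $a$ | $p_i+p_j+\bar p_l=1$ |
| $z_iz_j=1$ | $\frac12t+\frac12\bar s_i$ | $b$ | $w+\bar p_i=1$ |
| $z_iz_j=1$ | $\frac12t+\frac{15}{32}\mathit{goal}$ | $a$ | $wp_j=1/16$ |

Check states with target $a$ are labelled $\mathit{ta}$. The initial state moves uniformly to all check states. The IMC is acyclic, and the formula
$$\mathbb P_{=1}\Big(\bigcirc\big((\mathit{ta}\wedge\mathbb P_{=1/2}(\Diamond a))\vee(\neg\mathit{ta}\wedge\mathbb P_{=1/2}(\Diamond b))\big)\Big)$$
holds iff all conditions in the table hold. Rows 1 and 4 force $\bar p_i=1-p_i$ and $w=p_i$, and these values lie in the prescribed intervals. The other rows then say exactly that $z_i=4p_i$ solves the instance. ∎

## 5 Conclusion

The exponent in parametric PCTL+EC model checking is governed by the number $k$ of parameters and the nesting depth $h$ of the quantitative operators. It is $3kh+O(k)$ in general and $2kh+O(k)$ for a fixed formula. The leading terms cannot be reduced when satisfaction sets are listed, and under SETH they cannot be reduced for the decision problem. When the number of parameters is unbounded, both strict reachability in simple pMCs and PCTL model checking of IMCs are $\exists\mathbb R$-complete.

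We have not determined the additive term $O(k)$, which comes from the algebraic subroutines. Our lower bounds also use only linear pMCs, so it remains open whether the factor $d^{kh}$ in Theorem 5 is necessary.
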